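# Demand Matching in Simple Bipartite Graphs: The Exact Integrality Gap and an Approximation Factor Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand matching is a set of edges whose total demand at each node is within the capacity of that node. We study the problem of finding one of maximum profit in a simple bipartite graph, under the usual assumption that each edge is feasible on its own. The integrality gap of the system of star inequalities was known to lie between 2.699 and 2.709. We show that it is exactly $\gamma=2.70851\ldots$, the optimum of an explicit polynomial program in four variables. Using a stronger relaxation, we then give a randomised 1.9999-approximation algorithm for the same graphs. The best previous guarantee was $2+\epsilon$.

## 1 Introduction

A packing problem that is well understood for items of unit size may change character once the items are given demands. Bipartite $b$-matching is a basic example. With unit demands, one inequality per node describes the problem exactly. With general demands each node becomes a knapsack, and two questions arise. How much is lost by keeping the same inequalities? And how much of that loss can an efficient algorithm recover by other means?

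Shepherd and Vetta [7] introduced this problem. They placed the integrality gap of the star inequalities between 2.5 and 2.764 for bipartite graphs, and between 3 and 3.264 for general graphs. Their upper bounds come from a randomised algorithm that labels a forest by a two-state Markov chain. Parekh [6] settled the general case by showing that the gap is 3.

For simple bipartite graphs, Singh and Wu [8] narrowed the range to $[2.699,\,2.709]$. Both of their bounds go through the fractional chromatic number of *tree-nets*, which are trees with some non-adjacent nodes joined by additional paths. (We rely on the abstract of [8] and the account of it in [2].) The graph of conflicts in our lower bound is also a tree-net. Other work has considered matroid constraints and minor-closed families [1], and solutions that may exceed the capacities [5].

Goemans and Pan [2] recently obtained guarantees that are better than these integrality gaps. They round the first level of the knapsack intersection hierarchy of [4], and obtain factors of $\frac32+\sqrt2+\epsilon$ for general multigraphs and $2+\epsilon$ for bipartite multigraphs. In their bipartite algorithm, the nodes on one side propose random feasible sets of edges. Each node on the other side keeps the best feasible subset of what it is offered. They prove that a node keeps at least half of the offered profit in expectation, and that one half is tight. So the factor 2 cannot be improved by a better worst-case bound at a single node.

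### 1.1 The Problem and Two Relaxations

We are given a graph $G=(V,E)$ with an integral *capacity* $b_v$ at each node. Each edge has a positive integral *demand* $d_e$ and a *profit* $p_e\ge0$. We write $\delta(v)$ for the set of edges at $v$, and $d(S)$ and $p(S)$ for sums over a set $S$. A set $S\subseteq\delta(v)$ is *feasible at $v$* if $d(S)\le b_v$. A *demand matching* is a set $M\subseteq E$ such that $M\cap\delta(v)$ is feasible at $v$ for every $v$. As in earlier work, we always assume that each single edge is feasible at both of its ends.

The *star relaxation* is
$$\max\Big\{\sum_e p_ex_e \;:\; \sum_{e\in\delta(v)}d_ex_e\le b_v\ \ \forall v\in V,\quad 0\le x\le 1\Big\}.$$
The *knapsack relaxation* has the same objective. It requires, for each $v$, that the restriction of $x$ to $\delta(v)$ be a convex combination of incidence vectors of sets feasible at $v$. The *integrality gap* of a relaxation on a class of graphs is the supremum of the ratio of its optimum to the maximum profit of a demand matching.

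### 1.2 An Overview of the Results

In Section 2 we define the constant $\gamma=2.70851\ldots$ and show that the gap of the star relaxation on simple bipartite graphs is at least $\gamma$. In Section 3 we round that relaxation with a six-state Markov chain and lose a factor of only $\gamma$. Together these determine the gap. Numerically, most of the advance over [8] is in the lower bound, as their upper bound is $\gamma$ rounded up to three decimals.

In Section 4 we give a randomised 1.9999-approximation algorithm for simple bipartite graphs. We show that a node which keeps only about half of its offered profit must owe about half of that profit to rarely used feasible sets. A second algorithm then samples those sets more often. The margin below 2 is small, and we have not tried to optimise it. We claim no improved algorithm for multigraphs or for non-bipartite graphs.

## 2 The Star Relaxation

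### 2.1 A Polynomial Program

For $u=(u_1,\dots,u_4)\in[0,1]^4$, with $u_j=0$ for $j\ge5$, put
$$m(u)=2+\sum_{j=1}^4u_1\cdots u_j,\qquad Q(u)=\sum_{j=1}^4u_1\cdots u_j\,(1-u_j)(1-u_{j+1}).$$
Our constant is
$$\gamma=\min\{m(u)\;:\;u\in[0,1]^4,\ m(u)+Q(u)\ge3\}.\tag{1}$$
In Section 3 the $u_j$ will be transition probabilities, and $m(u)$ will be a mean return time.

We solve (1) by finding a stationary point of $Q-\lambda m$. Given a pair $(\lambda,s)$ in the rectangle $[0.083,\,0.0836]\times[0,\,0.0005]$, set $u_4=s$ and
$$u_{j-1}=\lambda+u_j(2-u_{j+1})-u_{j+1}^2(1-u_{j+2}),\qquad j=4,3,2,1.\tag{2}$$
We call the pair *critical* if $u_0=1$.

**Lemma 1.** *Every pair in the rectangle gives a point $u$ in the box*
$$[0.553,\,0.561]\times[0.249,\,0.253]\times[0.083,\,0.085]\times[0,\,0.0005].\tag{3}$$
*Moreover, some critical pair satisfies $m(u)+Q(u)=3$.*

*Proof.* From (2) we have $0<u_3\le0.0846$, $0<u_2\le0.253$ and $0<u_1\le0.59$. Let a prime denote the partial derivative in either $\lambda$ or $s$. Then $u_3'>0$ and $u_3'\ge2u_4'\ge0$. Differentiating (2) gives, in turn,
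$$u_2'\ge1.99u_3'-0.09u_4'\ge1.9u_3',\qquad u_1'\ge1.91u_2'-0.43u_3'\ge1.6u_2',\qquad u_0'\ge1.74u_1'-1.1u_2'>0.$$
So $u_0,\dots,u_3$ are strictly increasing in both variables. Evaluating them at the two extreme corners of the rectangle gives (3).

We have $u_0=0.9991\ldots$ at $(0.083,\,0.0005)$ and $u_0=1.0006\ldots$ at $(0.0836,\,0)$. Hence each $s$ belongs to exactly one critical pair, and its $\lambda$ depends continuously on $s$. The values at the two ends, rounded, are as follows. (For $s=0$, the equation $u_0=1$ reads $15\lambda-38\lambda^2+21\lambda^3=1$.)

| $s$ | $\lambda$ | $m$ | $Q$ | $m+Q$ |
|---|---|---|---|---|
| 0 | 0.08352416 | 2.70792613 | 0.29144106 | 2.99937 |
| 0.0005 | 0.083094 | 2.70919 | 0.29155 | 3.00074 |

The intermediate value theorem completes the proof. □

The program (1) is not convex, so we need a certificate of global optimality. It takes the form of a dynamic programming inequality, which will also drive the lower bound.

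**Lemma 2.** *Take a critical pair and let $K=Q(u)-\lambda m(u)$. There are polynomials $W_1,W_2,\dots$, with $W_j=W_5$ for $j\ge5$, such that $W_1$ is the constant $K+2\lambda$, $W_5(0)=0$, and*
$$y\,\big[(1-y)(1-z)-\lambda+W_{j+1}(z)\big]\le W_j(y)\qquad\text{for all } j\ge1 \text{ and } y,z\in[0,1].\tag{4}$$

*Proof.* Let $G_5=0$, and for $j=4,\dots,1$ let
$$G_j=(1-u_j)(1-u_{j+1})-\lambda+u_{j+1}G_{j+1}.$$
Expanding gives $u_1G_1=Q(u)-\lambda(m(u)-2)=K+2\lambda$. We claim that
$$G_j=1-u_{j-1}+u_j(1-u_{j+1}),\qquad j=1,\dots,4.\tag{5}$$
Indeed, if $j=4$ or if (5) holds for $j+1$, then the definition gives $G_j=1-u_j-\lambda+u_{j+1}^2(1-u_{j+2})$. By (2), this is (5).

Now take $(c_1,\dots,c_5)=(0,\ 0.4,\ 0.49,\ 0.5,\ 0.5)$ and set
$$W_j(y)=u_jG_j+(1-u_{j-1})(y-u_j)-c_j(y-u_j)^2,\qquad j=1,\dots,5.$$
As $u_0=1$, the polynomial $W_1$ is the required constant. Also $W_5(y)=(1-u_4)y-y^2/2$.

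Suppose $j\le4$, and write $y=u_j+a$ and $z=u_{j+1}+t$. The bracket in (4) equals
$$G_j-(1-u_{j+1})a+at-c_{j+1}t^2\;\le\;G_j-(1-u_{j+1})a+\frac{a^2}{4c_{j+1}}.$$
Multiply by $y$, use $y\le1$ on the last term, and apply (5). The left side of (4) is then at most
$$u_jG_j+(1-u_{j-1})a-\Big(1-u_{j+1}-\frac1{4c_{j+1}}\Big)a^2 .$$
By (3), the last expression in parentheses is at least $0.12,\ 0.404,\ 0.499,\ 0.5$ for $j=1,2,3,4$ respectively. In each case it is at least $c_j$, and (4) follows.

For $j\ge5$, the bracket is at most
$$1-y-\lambda+yz-\tfrac12z^2\;\le\;1-y-\lambda+\tfrac12y^2\;\le\;1-u_4-\tfrac12y .$$
Multiplying by $y$ gives (4). □

**Corollary 1.** *A critical pair with $m(u)+Q(u)=3$ satisfies $\gamma=m(u)=(3-K)/(1+\lambda)$. Moreover $2.70851<\gamma<2.708512$.*

*Proof.* Take any critical pair and any $y\in[0,1]^4$, with $y_5=0$. Applying (4) to $(y_j,y_{j+1})$ for $j=4,\dots,1$ gives
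$$Q(y)-\lambda(m(y)-2)\le K+2\lambda.$$
If $y$ is feasible in (1), it follows that $m(y)\ge(3-K)/(1+\lambda)$. When $m(u)+Q(u)=3$, this bound equals $m(u)$, which proves the first statement.

The critical pair with $s=0$ gives the bound $\gamma\ge2.7085101$. For the other direction, the point $(0.557047,\ 0.25088,\ 0.083787,\ 0.000231)$ has $m=2.7085110\ldots$ and $m+Q=3.0000009\ldots$. □

### 2.2 Lower Bounds on the Integrality Gap

**Theorem 1.** *The integrality gap of the star relaxation on simple bipartite graphs is at least $\gamma$.*

*Proof.* Fix a critical pair with $m+Q=3$, and note that $K=3-(1+\lambda)\gamma<2$.

*The instance.* Take the complete $D$-ary rooted tree with levels $0,\dots,n$. For each node $v$ at a level $l\le n-2$, join each child $c$ of $v$ to each grandchild of $v$ that is not a child of $c$. We call these the *cross edges of $v$*. Every edge joins two consecutive levels, so the graph is bipartite. It is also simple.

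Let $Z$ be a large integer. For a node $v$ at level $l$:

- the capacity of $v$ is $Z^{n-l+1}+1$;
- the edge from $v$ to its parent has demand $Z^{n-l+1}$ and profit $(2-K)D^{-l}$;
- each cross edge of $v$ has demand 2 and profit $D^{-l-3}$.

If $\Delta$ is the maximum degree, then the total demand at any node $v$ is at most $(1+2\Delta/Z)b_v$. So giving every edge the value $1/(1+2\Delta/Z)$ is feasible. As $Z\to\infty$, the fractional optimum therefore tends to
$$p(E)=(3-K-1/D)\,n-O(1).$$
Here and below, $O(1)$ hides an absolute constant.

*The integral optimum.* Take a demand matching $M$, and let $I$ be the set of nodes whose parent edge is in $M$. A node of $I$ meets no other edge of $M$. Thus no child of a node in $I$ is in $I$, and every cross edge in $M$ has both ends outside $I$.

Let $\alpha_l$ be the fraction of level $l$ that lies in $I$. Let $g_1(v)$ and $g_2(v)$ be the fractions of the children and of the grandchildren of $v$ that lie in $I$. Let $q_l$ be the average of $g_1g_2$ over level $l$. At most $D^3(1-g_1(v))(1-g_2(v))$ cross edges of $v$ belong to $M$. Hence
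$$p(M)\le\sum_{l=1}^n(2-K)\alpha_l+\sum_{l=0}^{n-2}(1-\alpha_{l+1}-\alpha_{l+2}+q_l)=n+\sum_{l=0}^{n-2}(q_l-K\alpha_l)+O(1).\tag{6}$$

We bound the last sum with a potential. Give the root *age* 1. Give any other node age 0 if it is in $I$, and otherwise one more than the age of its parent. For a non-leaf node $v$ of age $j$, let $y(v)=1-g_1(v)$ and
$$\Psi(v)=\begin{cases}0&\text{if } j=0,\\ W_j(y(v))-\lambda&\text{if } j\ge1.\end{cases}$$
For $v$ at level at most $n-2$, let $\overline\Psi(v)$ be the average of $\Psi$ over the children of $v$. We claim that
$$g_1(v)g_2(v)-K\,\mathbf 1[v\in I]\;\le\;\lambda+\Psi(v)-\overline\Psi(v).\tag{7}$$
If $v\in I$, then $g_1(v)=0$ and all children of $v$ have age 1. So $\overline\Psi(v)=K+\lambda$, and (7) holds with equality.

Suppose instead that $v$ has age $j\ge1$, and write $y=y(v)$. Children in $I$ contribute nothing to $g_2(v)$ or to $\overline\Psi(v)$. Summing over the $yD$ other children $c$, we obtain
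$$g_1(v)g_2(v)+\overline\Psi(v)=\frac1D\sum_{c\notin I}\big[(1-y)(1-y(c))-\lambda+W_{j+1}(y(c))\big]\le W_j(y)$$
by (4). This proves (7).

Average (7) over each level and sum over the levels. The potentials are bounded and they telescope, so (6) gives $p(M)\le(1+\lambda)n+O(1)$. Choosing $n$ and $D$ large, and then $Z$ large, shows that the gap is at least $(3-K)/(1+\lambda)=\gamma$. The profits can be made rational by an arbitrarily small perturbation. □

The matching upper bound will need the graph to be simple. To see why, take two parallel edges $uv$ of demand $k\ge2$ and one edge $vw$ of demand $k^2$, all of unit profit. Let $b_u=2k-1$ and $b_v=b_w=k^2+1$. Any two of these edges conflict, yet the value $1-2/k$ on all three is fractionally feasible. With Parekh's upper bound [6], this shows that the gap on bipartite *multigraphs* is exactly 3. In particular, the bound 2.764 listed for that class in [2, Table 1] needs the graph to be simple.

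## 3 Rounding the Star Relaxation

### 3.1 From a Fractional Demand Matching to a Forest

The reduction in this subsection is due to Shepherd and Vetta [7, Section 4], and we keep their names for the two kinds of edge. We include the argument in the form that we need. Throughout, $G$ is simple and bipartite.

**Lemma 3.** *In polynomial time one can find a set $E^*\subseteq E$, and edges $\beta(v)\in E^*\cap\delta(v)$ for some of the nodes $v$, such that:*

*(i) $p(E^*)$ is at least the optimum of the star relaxation;*

*(ii) the edges $\beta(v)$ form a forest;*

*(iii) for each $v$, the set $E^*\cap\delta(v)$ is feasible at $v$ once $\beta(v)$, if defined, is removed.*

*Proof.* Take a basic optimal solution. Changing the values along a path or an even cycle alternately by $+\eta/d_e$ and $-\eta/d_e$ preserves the load at every internal node. Since the solution is basic, it follows that the fractional edges form a forest.

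While this forest has an edge, take a path in it between two leaves. For each of the two leaves $v$, let $\beta(v)$ be its unique fractional edge. Make the alternating change along the path, in a direction that does not lower the profit, until some edge becomes integral. At the end, let $E^*$ be the set of edges of value 1, and undefine any $\beta(v)$ that is not in $E^*$.

Properties (i) and (ii) are immediate. The load at $v$ is unchanged until $v$ is first the end of a path. From then on, $\beta(v)$ is the only edge at $v$ whose value changes. This gives (iii). □

The edges $\beta(v)$ are called *bronze*, and the other edges of $E^*$ are called *copper*. If $e=uv=\beta(u)$, and $\beta(v)$ is defined and differs from $e$, we call $\beta(v)$ the *parent* of $e$. A bronze edge has at most one parent. Following parents traces a walk in the forest of (ii) that never turns back. So the parent relation makes the bronze edges into the vertices of a rooted forest $\mathcal F$.

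For a stable set $I$ of $\mathcal F$, let $M(I)$ consist of $I$ and all copper edges $uv$ for which neither $\beta(u)$ nor $\beta(v)$ is in $I$.

**Lemma 4.** *The set $M(I)$ is a demand matching. Moreover, if $uv$ is copper and both $\beta(u)$ and $\beta(v)$ are defined, then they are distinct and non-adjacent in $\mathcal F$.*

*Proof.* Every bronze edge at $v$ other than $\beta(v)$ is a child of $\beta(v)$, when the latter is defined. So if $\beta(v)\in I$, it is the only edge of $M(I)$ at $v$. Otherwise Lemma 3(iii) applies at $v$.

If $\beta(u)=\beta(v)$, then this edge is parallel to $uv$. If $\beta(u)=uw$ has parent $\beta(v)$, then $w\ne v$ and $\beta(v)=wv$, so $u,w,v$ form a triangle. Neither is possible in a simple bipartite graph, and the remaining case is symmetric. □

### 3.2 Stable Sets from a Markov Chain

Take any $u$ in the box (3), and set $u_0=1$. Consider the Markov chain on $\{0,\dots,5\}$ that moves from $j$ to $j+1$ with probability $u_j$, and to 0 otherwise. With $\alpha=1/m(u)$, its stationary distribution is $\mu_j=\alpha\,u_0\cdots u_{j-1}$, where $\mu_0=\alpha$.

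Give each root of $\mathcal F$ an independent state drawn from $\mu$. Each other vertex obtains its state by one independent step of the chain from the state of its parent. Let $I$ be the set of vertices in state 0. As $u_0=1$, this set is stable.

**Lemma 5.** *Each edge of $E^*$ lies in $M(I)$ with probability at least $\alpha\cdot\min\{1,\ m(u)+Q(u)-2\}$.*

*Proof.* In the box we have $m>2.702$. Hence $\alpha<0.3701$ and
$$\alpha^2-0.026>3\alpha-1.\tag{8}$$
A bronze edge is chosen with probability $\alpha$. A copper edge $vw$ for which at most one of $\beta(v),\beta(w)$ is defined is chosen with probability at least $1-\alpha$.

Any other copper edge $vw$ is chosen with probability $1-2\alpha+P$, where $P$ is the probability that both $\beta(v)$ and $\beta(w)$ are in $I$. This is at least $\alpha$ whenever $P\ge3\alpha-1$. If $\beta(v)$ and $\beta(w)$ lie in different trees, then $P=\alpha^2$ and we are done by (8).

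Otherwise, let them lie at distances $h\le i$ from their lowest common ancestor. Lemma 4 gives $h+i\ge2$. Let $f_i(j)$ be the probability that the chain is in state 0 after $i$ steps from state $j$. Conditioning on the state of the ancestor gives $P=\mathbb E_\mu[f_hf_i]$. Each $f_i$ has mean $\alpha$ under $\mu$, and
$$f_1(j)=1-u_j,\qquad f_2(j)=u_j(1-u_{j+1}),\qquad f_3(j)=(1-u_j)(1-u_1)+u_ju_{j+1}(1-u_{j+2}).$$
There are four cases.

i) $h=i$. Then $P\ge\alpha^2$ by Jensen's inequality.

ii) $(h,i)=(0,2)$. Then $P=\alpha(1-u_1)>\alpha^2$.

iii) $(h,i)=(1,2)$. Then $P=\alpha Q$, so the edge is chosen with probability $\alpha(m+Q-2)$.

iv) $i\ge3$. Let $\sigma_i$ be the standard deviation of $f_i$ under $\mu$. Since $\mu$ is stationary, Jensen's inequality gives $\sigma_0\ge\sigma_1\ge\cdots$. By the Cauchy–Schwarz inequality, $P\ge\alpha^2-\sigma_0\sigma_3$. Here $\sigma_0=\sqrt{\alpha(1-\alpha)}\le0.49$. In the box, the values of $f_3$ lie in the following ranges.

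| $j$ | 0 | 1 | 2 | 3 | 4, 5 |
|---|---|---|---|---|---|
| $f_3(j)$ | [0.413, 0.422] | [0.318, 0.330] | [0.348, 0.358] | [0.401, 0.410] | [0.438, 0.447] |

Also $\mu_4+\mu_5\le0.005$. Therefore
$$\sigma_3^2\le\mathbb E_\mu[(f_3-0.37)^2]\le0.052^2+0.005\cdot0.08^2<0.053^2.$$
So $P\ge\alpha^2-0.026$, and (8) applies. □

**Theorem 2.** *The integrality gap of the star relaxation on simple bipartite graphs is exactly $\gamma$. On these graphs, for every fixed $\epsilon>0$, a polynomial time randomised algorithm finds a demand matching whose expected profit is at least $1/(\gamma+\epsilon)$ times the optimum of the relaxation.*

*Proof.* By Lemma 1 and Corollary 1, some $u$ in the box has $m(u)=\gamma$ and $m(u)+Q(u)=3$. For this $u$, Lemma 5 gives $\mathbb E[p(M(I))]\ge p(E^*)/\gamma$. Together with Lemmas 3 and 4 and Theorem 1, this determines the gap. The bound in Lemma 5 is continuous in $u$, so the algorithm can use a nearby rational point of the box. □

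## 4 An Approximation Factor Below Two

### 4.1 Prices for a Knapsack

Until Section 4.3 we work at a single node, whose edges we call *items*. Scale its capacity to 1, so that $0<d_e\le1$. For a set $S$ of items and $k\in[0,1]$, let $r(S,k)$ be the largest profit of a subset of $S$ of total demand at most $k$. Write $r(S)=r(S,1)$. For $d\in[0,1]$, define
$$\theta_S(d)=\min_{d\le k\le1}\big(r(S,k)-r(S,k-d)\big).$$
We think of $\theta_S(d)$ as the price of $d$ units of capacity. The results of this subsection are those of Goemans and Pan [2, Section 2], with their "deletion sensitivities" expressed through $\theta$.

**Lemma 6.** *(i) The function $\theta_S$ is nonnegative and superadditive, and hence nondecreasing.*

*(ii) If $S\subseteq S'$, then $\theta_S\le\theta_{S'}$.*

*(iii) We have $\sum_{e\in S}\big(p_e-\theta_{S-e}(d_e)\big)^+\le r(S)$.*

*Proof.* For (i), split the interval $[k-d-d',k]$ at $k-d$.

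For (ii), let $f\notin S$. Then $r(S+f,k)$ is the larger of $r(S,k)$ and $p_f+r(S,k-d_f)$, where the second term is present only if $k\ge d_f$. Each term that is present at capacity $k-d$ grows by at least $\theta_S(d)$ when the capacity rises to $k$.

For (iii), let $\Delta_e(S,\ell)=\max_{k\le\ell}\big(r(S,k)-r(S-e,k)\big)$. The summand in (iii) is $\Delta_e(S,1)$. By (ii), applied to a knapsack of capacity $\ell$, deleting another item from $S$ cannot decrease $\Delta_e(S,\ell)$. We show that $\sum_e\Delta_e(S,\ell)\le r(S,\ell)$ by induction on $|S|$. Choose a maximising capacity for each item, and let $k$ be the largest of these, chosen for $f$ say. Then $\Delta_e(S,\ell)=\Delta_e(S,k)$ for all $e$, and so
$$\sum_e\Delta_e(S,\ell)\le r(S,k)-r(S-f,k)+\sum_{e\ne f}\Delta_e(S-f,k)\le r(S,k)\le r(S,\ell).\qquad\square$$

Suppose that $R$ contains each item $e$ independently with probability $y_e$. Let $\rho(k)=\mathbb E\,r(R,k)$ and $\rho=\rho(1)$. We split each profit into a *price* and a *surplus*:
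$$\pi_e=\mathbb E\min\{p_e,\ \theta_{R-e}(d_e)\},\qquad a_e=p_e-\pi_e .$$
Since $R-e$ is independent of the event $e\in R$, Lemma 6(iii) gives
$$a\cdot y\le\rho.\tag{9}$$
For every feasible set $C$, parts (i) and (ii) give
$$\pi(C)\le\mathbb E\,\theta_R(d(C))\le\rho-\rho(1-d(C)).\tag{10}$$

**Corollary 2.** *Let $z\ge0$ be at most the vector of marginals of some random feasible set. If $y\ge qz$ for some $q>0$, then $\rho\ge\frac q{1+q}\,p\cdot z$.*

*Proof.* We have $\pi\cdot z\le\rho$ by (10), and $a\cdot z\le\rho/q$ by (9). □

This is stated in [2] for $q\le1$. We shall also use it with $q=4$.

### 4.2 When Only Half of the Profit Is Kept

Let $C$ be a random feasible set with marginals $x$. We represent it as $C_\omega$, with $\omega$ uniform in $[0,1]$. Put $\tau=1/25$, and define three quantities.

- $L=p\cdot x$ is the expected profit of $C$.
- $F$ is the expectation of $r(X)$, where $X$ contains each item $e$ independently with probability $x_e$.
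- $H$ is the maximum of $\int_\Omega p(C_\omega)\,d\omega$ over sets $\Omega\subseteq[0,1]$ of measure $\tau$.

Corollary 2 says that $F\ge L/2$. To see how this can be nearly tight, let $C$ almost always be a single item that fills the knapsack. On rare occasions, let it instead be a set of very many tiny items, which together account for half of $L$. In this example $H\ge L/2$. We show that every nearly tight example has $H$ nearly this large.

**Theorem 3.** *For every random feasible set, $\displaystyle F\ge\frac L2+\frac{L-2H}{9200}$.*

The proof uses two lemmas, one for large items and one for small items. Call an item *large* if $d_e>1/12$, and *small* otherwise. Let $N$ and $T$ be the sets of large and small items. A feasible set has at most 11 large items, so $x(N)\le11$.

We generate $X$ in two independent rounds. Let $t=1/22$. The first round $R$ contains each item independently with probability $y_e$, where
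$$y_e=x_e\quad(e\in T),\qquad y_e=\frac{(1-t)x_e}{1-tx_e}\quad(e\in N).$$
The second round $Y$ contains each large item independently with probability $tx_e$. Then $R\cup Y$ has the law of $X$, and $x_e-y_e\le tx_e$ for $e\in N$.

From now on $\rho$, $\pi$ and $a$ refer to this $R$, so $\rho\le F$. Put
$$\sigma=2F-L,\qquad A=\sum_{e\in N}x_ea_e,\qquad L_T=\sum_{e\in T}x_ep_e .$$

**Lemma 7.** *We have $A\le44\sigma$.*

*Proof.* For a large item $f$, let $g_f=r(R+f)-r(R)$, which is 0 when $f\in R$. Let $\Phi=\sum_{f\in N}x_f\,\mathbb E g_f$. If $f\notin R$, then
$$g_f=\big(p_f+r(R,1-d_f)-r(R)\big)^+\le\big(p_f-\theta_{R-f}(d_f)\big)^+.$$
It follows that $\mathbb Eg_f\le a_f$, and so $\Phi\le A$.

The second round raises the optimum by at least the average of $g_f$ over $f\in Y$. As $1/i\ge1-(i-1)/2$ for every positive integer $i$, we have
$$r(R\cup Y)-r(R)\ge\sum_{f\in Y}g_f\Big(1-\frac{|Y-f|}2\Big).$$
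Since $\mathbb E|Y-f|\le11t=\frac12$, independence gives
$$F\ge\rho+\tfrac34t\Phi.\tag{11}$$

Next we claim that
$$\theta_R(1-d_f)\le r(R)-p_f+g_f.$$
If $f\notin R$, the left side is at most $r(R,1-d_f)\le r(R+f)-p_f$. If $f\in R$, it is at most $r(R)-r(R,d_f)\le r(R)-p_f$. This proves the claim.

So for any feasible set $C$ and any $f\in C\cap N$, applying (10) to $C-f$ yields
$$\pi(C)\le\pi_f+\mathbb E\,\theta_R(1-d_f)\le\rho-(a_f-\mathbb Eg_f).$$
Give this inequality weight $\frac1{11}=2t$ for each $f\in C\cap N$, and put the remaining weight on the inequality $\pi(C)\le\rho$. Taking expectations over $C$, we obtain
$$\pi\cdot x\le\rho-2t(A-\Phi).$$
By (9), we also have $a\cdot x\le\rho+tA$. Now $L=\pi\cdot x+a\cdot x$, so (11) gives
$$\sigma\ge\tfrac32t\Phi+2t(A-\Phi)-tA=tA-\tfrac12t\Phi\ge\tfrac12tA.\qquad\square$$

For the small items, let $k(\omega)=d(C_\omega\cap T)$. We may order the outcomes so that $k(\omega)$ is nonincreasing. This does not affect $H$.

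**Lemma 8.** *We have $\displaystyle\int_0^1\rho(k(\omega))\,d\omega\;\ge\;(L_T-\rho)+\frac\tau2(L_T-H)$.*

*Proof.* Fix $\omega$. Every set $C_{\omega'}\cap T$ with $\omega'\ge\omega$ fits in capacity $k(\omega)$. Apply Corollary 2 with $q=1$ to a knapsack of that capacity. This gives
$$\rho(k(\omega))\ge\frac12\int_\omega^1p(C_{\omega'}\cap T)\,d\omega'.$$
Let $\psi(\omega)=\omega$ for $\omega<\tau$, and $\psi(\omega)=\omega-\tau$ otherwise. Integrating over $\omega$, we get
$$\int_0^1\rho(k(\omega))\,d\omega\ge\frac12\int_0^1\omega\,p(C_\omega\cap T)\,d\omega\ge\frac12\int_0^1\psi(\omega)\,p(C_\omega\cap T)\,d\omega+\frac\tau2(L_T-H).$$
It remains to prove that
$$L_T-\rho\le\frac12\int_0^1\psi(\omega)\,p(C_\omega\cap T)\,d\omega.\tag{12}$$

We compare the two sides at each level of marginal profit. For $\ell\ge0$, let $T_\ell=\{e\in T:p_e/d_e>\ell\}$. Any $S\subseteq T$ satisfies $p(S)=\int_0^\infty d(S\cap T_\ell)\,d\ell$. Put
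$$D_\ell=d(R\cap T_\ell),\qquad v_\ell(\omega)=d(C_\omega\cap T_\ell)\le1,\qquad V_\ell=\mathbb ED_\ell=\int_0^1v_\ell(\omega)\,d\omega .$$

*The left side of (12).* Sort $R\cap T$ by nonincreasing $p_e/d_e$, and take the longest prefix that fits. If $D_\ell\le1$, this prefix contains all of $R\cap T_\ell$. Otherwise it contains more than $\frac{11}{12}$ units of demand from $T_\ell$. Hence
$$L_T-\rho\le\int_0^\infty\mathbb E\big[(D_\ell-\tfrac{11}{12})\,\mathbf 1[D_\ell>1]\big]\,d\ell .$$
Let $J_\ell$ be the sum of $d_ed_fd_g$ over ordered triples of distinct items of $R\cap T_\ell$. By independence, $\mathbb EJ_\ell\le V_\ell^3$. If $D_\ell>1$ and $w=D_\ell-\frac1{12}$, then
$$J_\ell\ge(w+\tfrac1{12})\,w\,(w-\tfrac1{12})\ge\tfrac{120}{121}w^3,\qquad D_\ell-\tfrac{11}{12}=w-\tfrac56\le\tfrac{16}{75}w^3 .$$
The last inequality holds because $(w-\frac56)/w^3$ is maximised at $w=\frac54$. As $\frac{16}{75}\cdot\frac{121}{120}<0.22$, we conclude that
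$$L_T-\rho\le0.22\int_0^\infty V_\ell^3\,d\ell.$$

*The right side of (12).* The set where $\psi\le s$ has measure at most $\min\{2s,\ s+\tau\}$. Therefore
$$\int_0^1\psi\,v_\ell\,d\omega\ge\int_0^\infty\big(V_\ell-\min\{2s,\ s+\tau\}\big)^+ds\ge\max\Big\{\frac{V_\ell^2}4,\ \frac{((V_\ell-\tau)^+)^2}2\Big\}\ge0.44\,V_\ell^3 .$$
For the last step, use the first term when $V_\ell\le\frac12$. Otherwise use the second, noting that $(V-\tau)^2/V^3$ decreases on $[\frac12,1]$ to the value $0.9216$. Integrating over $\ell$ proves (12). □

*Proof of Theorem 3.* By (10), we have $\pi(C_\omega\cap N)\le\rho-\rho(k(\omega))$. Hence
$$L=L_T+\sum_{e\in N}x_e\pi_e+A\;\le\;L_T+\rho-\int_0^1\rho(k(\omega))\,d\omega+A.\tag{13}$$
We use (13) twice. First, with Lemmas 8 and 7, it gives
$$\frac\tau2(L_T-H)\le2\rho-L+A\le45\sigma.$$
Second, dropping the integral and using $\rho\le F=(L+\sigma)/2$, it gives $L_T\ge L/2-44.5\sigma$.

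Since $\tau=1/25$ and $\sigma\ge0$, these combine to $L/2-H\le2300\sigma$. The theorem follows, as $F=L/2+\sigma/2$. □

### 4.3 The Algorithm

We use two known algorithmic facts, each valid in polynomial time for every fixed $\xi>0$.

- One can compute a vector $x$ whose profit is at least $(1-\xi)^2$ times the optimum of the knapsack relaxation. With it one obtains, for each node $v$, an explicit distribution on sets feasible at $v$ whose marginals are $x$ on $\delta(v)$ [2, Section 3.3].
- A knapsack problem can be solved to within a factor $1-\xi$ [3].

Let $L_v$, $F_v$ and $H_v$ be the quantities of Section 4.2 for the distribution at $v$. The *heavy part* of this distribution consists of its most profitable outcomes, of total probability $\tau$, with one outcome split if necessary. Thus $H_v$ is the contribution of the heavy part to $L_v$.

In a *round of proposals*, the nodes are divided into senders and receivers. Each sender independently proposes a set of edges that is feasible at that sender. Each receiver then keeps a most profitable feasible subset of the edges proposed to it. The edges that are kept form a demand matching. Our algorithm runs three separate rounds and returns the best result.

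1. One side of the bipartition sends, each node drawing from its distribution.
2. The other side sends in the same way.
3. Each node becomes a sender independently with probability $4/25$. A sender draws from its distribution conditioned on the heavy part.

The first two rounds are the bipartite algorithm of [2]. The third applies the random division that [2] uses for general graphs, but only to the heavy parts.

**Theorem 4.** *There is a polynomial time randomised algorithm for the demand matching problem in simple bipartite graphs whose expected profit is at least $1/1.9999$ times the optimum of the knapsack relaxation. In particular, it is a 1.9999-approximation algorithm for these graphs.*

*Proof.* Suppose first that the receivers solve their knapsack problems exactly. Let $\Lambda=p\cdot x$ and $\mathcal H=\sum_vH_v$, and note that $\sum_vL_v=2\Lambda$. Because $G$ is simple, the edges at a receiver come from distinct nodes, and so they are proposed independently.

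The expected profits of the first two rounds therefore sum to $\sum_vF_v$. By Theorem 3, one of these rounds has expected profit at least
$$\frac\Lambda2+\frac{\Lambda-\mathcal H}{9200}.$$
If $\mathcal H\le0.745\Lambda$, this exceeds $0.5000277\Lambda$.

For the third round, let $z_{v,e}\le x_e$ be the probability that the outcome at $v$ is in the heavy part and contains $e$. Then $H_v=\sum_{e\in\delta(v)}p_ez_{v,e}$. Given that $w$ is a receiver, each edge $e=vw$ is proposed to it with probability
$$\frac4{25}\cdot\frac{z_{v,e}}\tau=4z_{v,e}.$$
By Corollary 2 with $q=4$, the node $w$ then keeps an expected profit of at least $\frac45\sum_{e=vw}p_ez_{v,e}$. Summing over $w$, the third round has expected profit at least
$$\frac{21}{25}\cdot\frac45\,\mathcal H=0.672\,\mathcal H.$$
If $\mathcal H>0.745\Lambda$, this exceeds $0.5006\Lambda$.

In either case, the best of the three rounds has expected profit at least $0.5000277\Lambda$. Finally, take $\xi=10^{-6}$ and let the receivers use the approximation scheme. The theorem follows because $0.5000277\,(1-\xi)^3>0.500026>1/1.9999$. □
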